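# JointGuard: Optimal Certified Intersection Size for Multi-label Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label classifier returns a set of labels, and a small perturbation of the input can change that set. MultiGuard (Jia, Qu and Gong, 2022) uses randomized smoothing to certify how many of the $d$ ground truth labels stay among the $k$ predicted labels under $\ell_2$-bounded perturbations. Its certificate uses only the probabilities of individual labels. We propose JointGuard, which certifies the same smoothed classifier from the same samples, but also uses which labels are predicted together. Our main theorem gives the exact best certifiable intersection size under any compact convex constraint on the distribution of the predicted set. It is never below MultiGuard's, and it can equal $k$ where every certificate based on label probabilities gives $0$. We also give a Monte Carlo algorithm that, on every classifier, matches any certifier that sees only sampled outputs, using $\tilde O(d+k)$ times as many samples. This factor is optimal up to logarithms in the worst case. Finally, computing the optimum is coNP-hard once the base classifier predicts two labels, but the underlying margin has a polynomial-time additive approximation scheme.

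## 1 Introduction

In *multi-label classification*, an input such as an image carries several correct labels at once. An attacker can alter the predicted set with an imperceptible perturbation [5]. A natural guarantee against such attacks is a *certified intersection size*: a number of ground truth labels that remain predicted under every perturbation of bounded norm.

MultiGuard [1] obtains such a guarantee by adding Gaussian noise of standard deviation $\sigma$ to the input. It predicts the $k$ labels that a base classifier outputs most often, and computes a certificate from bounds on each label's probability. To our knowledge, this is still the strongest published $\ell_2$ certificate for the problem. Its tightness was not established, and it ignores the co-occurrence of labels, which every sample reveals.

**Our work:** We determine exactly what the outputs of the base classifier can certify. To see why co-occurrence matters, suppose each output consists of one of two true labels and one of three false labels, chosen uniformly. Shifted Gaussians have the same null sets, so after any perturbation each output still has one true and one false label. Some true label then has probability at least $1/2$, and some false label has probability at most $1/3$. Hence the top three labels contain a true one at *every* radius. The label probabilities alone cannot certify this beyond radius $0.254\sigma$.

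Two difficulties arise in general. First, the attacker chooses which true labels to demote and which false labels to promote, so the problem is not convex. We show that each choice is settled exactly by a single weighted vote between the two groups. Second, the joint distribution has too many parameters to estimate. We show that it suffices to estimate the distribution of these votes, and that doing so is nearly optimal on every instance.

We make the following contributions:

- We derive the optimal certified intersection size (Theorem 1). It strengthens the main theorem of [1] under that theorem's own hypotheses. With co-occurrence information, the gain can be the largest possible (Theorem 4).
- We give a Monte Carlo algorithm with an instance-wise sample guarantee and a nearly matching lower bound (Theorem 2).
- We prove that the optimum is hard to compute exactly, and that its margin can be approximated in polynomial time (Theorem 3).

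## 2 Background and Related Work

**Certificates from label probabilities:** Cohen et al. [2] proved a tight radius for top-1 prediction, and Jia et al. [3] treated membership of one label in the top $k$. MultiGuard [1] extends both results to label sets. We reuse its reduction to a group of demoted labels and a group of promoted labels. PORE [6] applies similar bounds to poisoning of recommender systems. PatchDEMUX [7] certifies multi-label classifiers against patches, a different threat model.

**Certificates from richer information:** The closest technique is that of Kumar et al. [4]. They bound the smoothed value of one fixed score, such as a top-1 margin, through its distribution function, and their worst-case classifier is constant on parallel slabs. For a fixed weight vector, our Equation (2) is their bound. What we add is that optimized linear scores characterize the multi-label problem completely, together with the statistical and computational consequences. Duality for smoothing certificates appears in [8, 9]. Other methods use gradients [10] or a second noise distribution [11]. They observe more than the sampled outputs, so our optimality claims do not cover them.

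**Statistical and algorithmic tools:** Recent work improves the estimation step for single-label smoothing [12, 13]. We use sample splitting as in [2], the intersection–union principle [14], and Le Cam's Hellinger bound [15]. Our sample lower bound uses moment matching, as in the testing of convex hypotheses [16]. Our approximation scheme uses the standard multiplicative weights potential argument [17].

## 3 Our JointGuard

### 3.1 Building our JointGuard

**Base and smoothed classifiers:** Let $[c]=\{1,\dots,c\}$ be the labels, and let $\Omega$ be a nonempty family of subsets of $[c]$. A *base classifier* is a measurable map $f:\mathbb R^N\to\Omega$. MultiGuard takes $\Omega=\Omega_{k'}$, the family of all $k'$-element sets. Taking all subsets also covers classifiers that threshold their scores.

Let $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $1\le k\le c$. The *smoothed classifier* $g_k(\mathbf z)$ returns the $k$ labels with the largest values of $\Pr(i\in f(\mathbf z+\epsilon))$. Fix an input $\mathbf x$, a set $L$ of $d\ge1$ *true* labels, and a radius $R\geq0$. The other labels are *false*. A certificate must hold however ties are broken, so we break them in favor of false labels. We want to bound
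$$I_R(f)=\min_{\|\delta\|_2\le R}|L\cap g_k(\mathbf x+\delta)|$$
from below.

**Output law:** Let $\mu_f$ be the distribution, or *law*, of the random set $S=f(\mathbf x+\epsilon)$. A law $\mu$ on $\Omega$ has *label probabilities* $p_i(\mu)=\mu(i\in S)$. For a vector $w\in\mathbb R^c$ we write $w(S)=\sum_{i\in S}w_i$. With $\Phi$ the standard Gaussian distribution function, put
$$r=R/\sigma,\qquad T_r(t)=\Phi(\Phi^{-1}(t)-r),\qquad T_r(0)=0,\quad T_r(1)=1 .$$
The function $T_{-r}$ is defined in the same way.

**The MultiGuard certificate:** Let $\Omega=\Omega_{k'}$. Suppose we have lower bounds $\underline p_{a_1}\ge\dots\ge\underline p_{a_d}$ on the true label probabilities and upper bounds $\overline p_{b_1}\ge\dots\ge\overline p_{b_{c-d}}$ on the false ones. Let $\mathcal M_{\rm box}$ be the set of laws that obey them. Theorem 1 of [1] certifies $e_{\rm MG}$, the largest $e\le\min\{d,k\}$ such that
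$$\max\Big\{T_r(\underline p_{a_e}),\max_{1\le u\le d-e+1}\tfrac{k'}{u}T_r\big(\tfrac{\underline P_u}{k'}\big)\Big\}>\min\Big\{T_{-r}(\overline p_{b_s}),\min_{1\le v\le s}\tfrac{k'}{v}T_{-r}\big(\tfrac{\overline P_v}{k'}\big)\Big\},\tag{1}$$
or $0$ if there is none. Here $s=k-e+1$ and
$$\underline P_u=\sum_{l=e}^{e+u-1}\underline p_{a_l},\qquad \overline P_v=\min\Big\{\sum_{l=s-v+1}^{s}\overline p_{b_l},\ k'-\sum_{i\in L}\underline p_i\Big\}.$$
This includes the refinement in Section 3.3 of [1]. We regard (1) as true when $s>c-d$.

### 3.2 Deriving the Optimal Certified Intersection Size

**Pairs and weighted votes:** For $1\le e\le\min\{d,k\}$, an *$e$-pair* $(U,V)$ consists of a set $U$ of $d-e+1$ true labels and a set $V$ of $k-e+1$ false labels. Let $W_{U,V}$ be the set of vectors $w\in\mathbb R^c$ that are nonnegative on $U$, nonpositive on $V$, zero elsewhere, and satisfy $w(U)=1$ and $w(V)=-1$. An output $S$ casts the vote $w(S)\in[-1,1]$. Define
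$$\rho(w,\mu)=-1+\int_{-1}^{1}T_r\big(\mu(w(S)>t)\big)\,\mathrm dt .\tag{2}$$
The integrand is a step function, so (2) is a finite sum.

**Derivation sketch:** The intersection drops below $e$ exactly when, for some $e$-pair, no label of $U$ is more probable than any label of $V$. Equivalently, every vote in $W_{U,V}$ has nonpositive mean. We show that the laws an attacker can reach form a compact convex set, over which the least mean of a vote is (2). The minimax theorem then lets the defender fix the weights before the attacker moves, at no loss.

**Theorem 1 (Optimal Certified Intersection Size).** *Let $\mathcal M$ be a nonempty compact convex set of laws on $\Omega$. Define the margin*
$$\Delta_e(\mathcal M)=\min_{e\text{-pairs }(U,V)}\ \max_{w\in W_{U,V}}\ \min_{\mu\in\mathcal M}\ \rho(w,\mu),\tag{3}$$
*with $\min\emptyset=+\infty$. Let $e^*(\mathcal M)$ be the largest $e$ with $\Delta_e(\mathcal M)>0$, or $0$ if there is none. Write $\Delta_e(\mu)$ and $e^*(\mu)$ when $\mathcal M=\{\mu\}$.*

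*(a) Every base classifier $f$ with $\mu_f\in\mathcal M$ has $I_R(f)\ge e^*(\mathcal M)$.*

*(b) Some base classifier $f$ with $\mu_f\in\mathcal M$ has $I_R(f)=e^*(\mathcal M)$.*

*(c) If $\Omega=\Omega_{k'}$ and $\mu\in\mathcal M_{\rm box}$, then*
$$e_{\rm MG}\le e^*(\mathcal M_{\rm box})\le e^*(\mu).$$
*The three are equal if $k'=1$ and the bounds equal the label probabilities of $\mu$.*

*Proof.* See Appendix A. ∎

Several points about the theorem deserve mention:

- With $\mathcal M=\mathcal M_{\rm box}$, it gives the best conclusion that follows from the hypotheses of [1]. With $\mathcal M=\{\mu_f\}$, it gives the best conclusion that follows from the entire output law.
- With exact label probabilities, MultiGuard is optimal for $k'=1$. For $k'=2$, each inequality in (c) can be strict (Section 4).
- When $e=d=k$, the pairs are singletons and (3) is explicit. All $k$ labels are certified if and only if
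$$T_r\big(\mu(i\in S,\,j\notin S)\big)>T_{-r}\big(\mu(j\in S,\,i\notin S)\big)\quad\text{for all }i\in L,\ j\notin L.\tag{4}$$
Outputs that contain both labels cancel, whereas (1) counts them on both sides.

### 3.3 Computing the Certified Intersection Size

In practice $\mu_f$ is only sampled. An *$m$-sample certifier* is a possibly randomized map from $m$ independent draws of $\mu_f$ to an integer $\hat e$. It is *valid* if $\Pr(\hat e>I_R(f))\le\alpha$ for every base classifier $f$. We assume $0<\alpha\le1/4$, and $R$ is fixed before sampling.

**Estimating the value of a vote:** Put $\phi(t)=\arcsin\sqrt t$ and $\psi_\theta(t)=\sin^2(\max\{\phi(t)-\theta,0\})$. The map $\psi_\theta$ turns a frequency into a lower confidence bound. With $w_{\min}=\min_{S\in\Omega}w(S)$, define
$$\rho^\theta(w,\mu)=w_{\min}+\int_{w_{\min}}^1T_r\big(\psi_\theta(\mu(w(S)>t))\big)\,\mathrm dt .$$
For $n=2h$ samples with $h\ge2$, set
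$$D=\min\{c,d+k\},\qquad\beta=\frac{\alpha}{D+1},\qquad\Lambda=(D+1)\ln(3ch)+\ln\frac{16}\beta,$$
$$\theta_1=4\sqrt{\Lambda/h},\qquad\theta_2=\sqrt{\ln(h/\beta)/h}.$$

**Complete algorithm:** JointGuard proceeds as follows.

1. Draw $n$ outputs. Let $\hat\mu_1,\hat\mu_2$ be the empirical laws of the two halves.
2. For each pair $(U,V)$, choose $\hat w\in W_{U,V}$ maximizing $\rho^{3\theta_1}(w,\hat\mu_1)$.
3. Say that the pair *passes* if $\rho^{\theta_2}(\hat w,\hat\mu_2)>0$. Let $e_J\in\{0,\dots,\min\{d,k\}\}$ be the largest integer such that all $e$-pairs with $e\le e_J$ pass.
4. If $\Omega=\Omega_{k'}$, also compute $e_{\rm MG}$ from all $n$ samples, using one-sided Clopper–Pearson bounds of error $\beta$ each, and return $\max\{e_J,e_{\rm MG}\}$. Otherwise return $e_J$.

MultiGuard's algorithm uses Clopper–Pearson bounds of error $\alpha/c$ each. For both methods we take the standard upper bound, with Beta parameters $(n_j+1,n-n_j)$ for a label seen $n_j$ times. The formula printed in [1] has $(n_j,n-n_j+1)$.

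**Theorem 2 (Sample Complexity).**

*(a) JointGuard is valid. If $\Omega=\Omega_{k'}$ and $c>d+k$, then on every sample it returns at least what MultiGuard returns with the same $n$ and $\alpha$. Both claims hold for any rule in Step 2 that uses only the first half of the sample.*

*(b) Suppose some valid $m$-sample certifier returns at least $e$ on $f$ with probability at least $1/2$, where $m\geq 1$. If $h\ge8000\,m\Lambda\ln h$, then JointGuard returns at least $e$ on $f$ with probability at least $1-\alpha$. Thus $n=O\big(m(d+k)\log^2(mc/\alpha)\big)$ samples suffice.*

*(c) Let $d=k\ge32$, $c=2d$, $\Omega=\Omega_1$, $J=\lceil\log_2(8d)\rceil$ and $r\le1/(16J^2)$. For every valid certifier with at most $d$ samples, there is an $f$ on which it returns a positive value with probability less than $1/2$. On the same $f$, another valid certifier returns $1$ with probability at least $1/2$ from $O(\log^4 d\,\log(1/\alpha))$ samples.*

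*Proof.* See Appendix B. ∎

The competitor in (b) may be designed for the particular classifier $f$. Part (c) shows that no single algorithm can compete with all such certifiers at a smaller worst-case overhead, apart from logarithms.

**Solving the optimization problem:** Step 2 is a concave maximization in at most $d+k$ variables. There are at most $\binom ck$ pairs in total, because the $k$-set $(L\setminus U)\cup V$ determines the pair. This is $1140$ in the VOC 2007 setting of [1], where $c=20$ and $k=3$, but it is prohibitive for large $k$. The next theorem shows that the exact problem is inherently hard, and that a fixed slack removes the difficulty.

**Theorem 3 (Computational Complexity).** *Fix a rational $r>0$, and let $\mu$ be given as a list of sets with rational probabilities.*

*(a) Deciding whether $e^*(\mu)\ge1$ is coNP-hard for $k'=d=2$. This holds even under the promise $|\Delta_1(\mu)|\ge\kappa c^{-5}$, for a constant $\kappa>0$ depending on $r$.*

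*(b) For every fixed $\gamma>0$ and arbitrary $\Omega,d,k,e$, the margin $\Delta_e(\mu)$ can be computed within $\gamma$ in polynomial time, by solving at most $(2c+1)^{16r^2/\gamma^2}$ concave programs. Moreover, there is a valid polynomial-time certifier with $O(D\log(c/\alpha))$ samples that returns at least $e$ with probability at least $1-\alpha$ whenever $\Delta_e(\mu_f)>4\gamma$.*

*Proof.* See Appendix C. ∎

## 4 Evaluation

### 4.1 Setup

Our evaluation is analytical; we have run no experiments on trained networks. MultiGuard is given the exact label probabilities. We use two examples with $k'=2$:

- **Example 1:** $c=4$, $k=2$ and $L=\{1,2,3\}$. The outputs $\{1,2\},\{1,3\},\{1,4\}$ have probabilities $0.4,0.4,0.2$.
- **Example 2:** $c=5$, $k=3$ and $L=\{1,2\}$. The output is uniform over the six sets with one true and one false label.

### 4.2 Results

**Comparison with MultiGuard:** The table gives the supremum of $R/\sigma$ at which size $e$ is certified. Appendix D derives the entries.

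| | $e_{\rm MG}$ | $e^*(\mathcal M_{\rm box})$ | $e^*(\mu)$ |
|---|---|---|---|
| Example 1, $e=2$ | 0.294 | 0.411 | 0.411 |
| Example 2, $e=1$ | 0.253 | 0.253 | $\infty$ |

**Impact of sampling:** Take Example 2 with $n=1000$ and $\alpha=0.001$, the defaults of [1]. Use uniform weights in Step 2, as Theorem 2(a) permits. Every sample votes $1/6$, while $w_{\min}=-2/3$ and $\psi_{\theta_2}(1)>0.97$. The statistic in Step 3 therefore exceeds $-\frac23+\frac56T_r(0.97)$, which is positive at $r=1$. So radius $\sigma$ is certified, almost four times MultiGuard's radius with unlimited samples.

**Largest possible gain:** Label probabilities can miss the entire guarantee.

**Theorem 4 (Separation).** *For all $k\ge1$ and $0<R_0<R_1$, there are a label set and two base classifiers $f,f'$, with $d=k$ and $k'=2k$, that have identical label probabilities at $\mathbf x$ and satisfy*
$$e^*(\mu_f)=k\quad\text{and}\quad I_R(f')=0\qquad\text{for all }R\in[R_0,R_1].$$
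*Hence, at these radii, every sound certificate that depends only on label probabilities gives $0$ on $f$.*

*Proof.* See Appendix D. ∎

## 5 Conclusion

We determined the largest intersection size that can be certified from the outputs of a multi-label base classifier under Gaussian noise. It can exceed MultiGuard's by the full amount $k$, with no change to the classifier. We also bounded its sample cost up to logarithms, and showed that it is hard to compute exactly although its margin can be approximated. Two questions remain open: how large the gain is on trained networks, and how to search the pairs quickly in practice when $k$ is large.

## References

[1] J. Jia, W. Qu, N. Z. Gong. MultiGuard: Provably robust multi-label classification against adversarial examples. NeurIPS, 2022.

[2] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

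[3] J. Jia, X. Cao, B. Wang, N. Z. Gong. Certified robustness for top-k predictions against adversarial perturbations via randomized smoothing. ICLR, 2020.

[4] A. Kumar, A. Levine, S. Feizi, T. Goldstein. Certifying confidence via randomized smoothing. NeurIPS, 2020.

[5] Q. Song, H. Jin, X. Huang, X. Hu. Multi-label adversarial perturbations. ICDM, 2018.

[6] J. Jia, Y. Liu, Y. Hu, N. Z. Gong. PORE: Provably robust recommender systems against data poisoning attacks. arXiv:2303.14601, 2023.

[7] D. Jacob, C. Xiang, P. Mittal. PatchDEMUX: A certifiably robust framework for multi-label classifiers against adversarial patches. CVPR, 2025.

[8] K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using f-divergences. ICLR, 2020.

[9] D. Zhang, M. Ye, C. Gong, Z. Zhu, Q. Liu. Black-box certification with randomized smoothing: A functional optimization based framework. NeurIPS, 2020.

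[10] J. Mohapatra et al. Higher-order certification for randomized smoothing. NeurIPS, 2020.

[11] L. Li, J. Zhang, T. Xie, B. Li. Double sampling randomized smoothing. ICML, 2022.

[12] V. Voráček. Treatment of statistical estimation problems in randomized smoothing for adversarial robustness. NeurIPS, 2024.

[13] J.-I. Park, S. Chaudhari, J. M. F. Moura, C. Joe-Wong. SER-RS: Selection-evidence recycling for randomized smoothing. arXiv:2612.15797, 2026.

[14] R. L. Berger. Multiparameter hypothesis testing and acceptance sampling. Technometrics, 1982.

[15] L. Le Cam. Convergence of estimates under dimensionality restrictions. Annals of Statistics, 1973.

[16] G. Blanchard, A. Carpentier, M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760, 2017.

[17] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

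[18] A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. Pacific Journal of Mathematics, 1951.

[19] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. ESAIM: Probability and Statistics, 2005.

[20] L. Lovász. Submodular functions and convexity. In Mathematical Programming: The State of the Art, 1983.

[21] B. Mohar. Face covers and the genus problem for apex graphs. Journal of Combinatorial Theory, Series B, 2001.

## Appendix A: Proof of Theorem 1

Write $\mathbf X=\mathbf x+\epsilon$. For $q\in\mathbb R^c$, let
$$\operatorname{gap}_{U,V}(q)=\max_{i\in U}q_i-\min_{j\in V}q_j=\max_{w\in W_{U,V}}w\cdot q .$$
Since $T_r'(t)=\exp(r\Phi^{-1}(t)-r^2/2)$, the function $T_r$ is increasing and convex. Hence $T_{-r}(t)=1-T_r(1-t)$ is increasing and concave. Splitting the integral in (2) at $0$ gives
$$\rho(w,\mu)=\int_0^1\Big[T_r\big(\mu(w(S)>t)\big)-T_{-r}\big(\mu(w(S)\le-t)\big)\Big]\mathrm dt,\tag{5}$$
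which also yields (4). We use two published results.

**Fact 1** (Neyman–Pearson lemma for Gaussians [2]). *If $\|\delta\|_2\le R$, then $\Pr(\mathbf X+\delta\in A)\ge T_r(\Pr(\mathbf X\in A))$ for every measurable $A$.*

**Fact 2** ([18]). *Let $P,Q$ be atomless probability measures on the same space, and fix $M$. The vectors $(P(A_l),Q(A_l))_{l\le M}$, taken over all measurable partitions $A_1,\dots,A_M$, form a compact convex set.*

**Lemma 1.** *Let $q$ be the vector of label probabilities at $\mathbf z$. Then $|L\cap g_k(\mathbf z)|<e$ if and only if $\operatorname{gap}_{U,V}(q)\le0$ for some $e$-pair.*

*Proof.* If the intersection is below $e$, choose $U\subseteq L\setminus g_k(\mathbf z)$ and $V\subseteq g_k(\mathbf z)\setminus L$ of the required sizes. Conversely, if the gap is nonpositive, all of $V$ is ranked before all of $U$. A prediction with $e$ true labels would meet $U$, and hence contain $V$. It would then have at least $e+(k-e+1)>k$ elements. ∎

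Fix a unit vector $\mathbf u$ and put $\delta_0=R\mathbf u$. Let $\mathcal K$ be the set of pairs (law of $f(\mathbf X)$, law of $f(\mathbf X+\delta_0)$) over all base classifiers $f$. By Fact 2, $\mathcal K$ is compact and convex. Define
$$\mathcal R(\mu)=\{\text{laws }\nu:\ \nu(E)\ge T_r(\mu(E))\text{ for all }E\subseteq\Omega\}.$$
Taking complements shows that each $\nu\in\mathcal R(\mu)$ also satisfies $\nu(E)\le T_{-r}(\mu(E))$.

Given an ordering $S_1,\dots,S_M$ of $\Omega$, put $t_l=\mu(\{S_1,\dots,S_l\})$ and $t_0=0$. The *slab classifier* outputs $S_l$ at $\mathbf z$ when $\Phi(\mathbf u^\top(\mathbf z-\mathbf x)/\sigma)\in(t_{l-1},t_l]$. Its law at $\mathbf X$ is $\mu$. Its law at $\mathbf X+\delta_0$, called the *slab law*, gives mass $T_r(t_l)$ to $\{S_1,\dots,S_l\}$.

**Lemma 2.** *(i) For $z:\Omega\to[-1,1]$,*
$$\min_{\nu\in\mathcal R(\mu)}\mathbb E_\nu z=-1+\int_{-1}^1T_r(\mu(z>t))\,\mathrm dt .$$
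*The slab law of any ordering in which $z$ is nonincreasing attains the minimum.*

*(ii) $\mathcal R(\mu)=\{\nu:(\mu,\nu)\in\mathcal K\}$. This is also the set of laws of $f(\mathbf X+\delta)$ over all $f$ with $\mu_f=\mu$ and all $\|\delta\|_2\le R$.*

*Proof.* By Fact 1, all these laws of $f(\mathbf X+\delta)$ lie in $\mathcal R(\mu)$. In particular the section $\mathcal K_\mu=\{\nu:(\mu,\nu)\in\mathcal K\}$ is contained in $\mathcal R(\mu)$, and it contains the slab laws.

The identity $\mathbb E_\nu z=-1+\int_{-1}^1\nu(z>t)\,\mathrm dt$ gives "$\ge$" in (i). The stated slab laws give equality, because each set $\{z>t\}$ is a prefix of the ordering.

Thus every linear function has the same minimum over $\mathcal K_\mu$ as over $\mathcal R(\mu)$. Since $\mathcal K_\mu$ is compact and convex, a point of $\mathcal R(\mu)\setminus\mathcal K_\mu$ could be strictly separated from it by a linear function. So there is no such point, and (ii) follows. ∎

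The next lemma is the argument of [1], keeping track of which bounds it uses.

**Lemma 3.** *Let $\Omega=\Omega_{k'}$, let (1) hold for $e$, and let $(U,V)$ be an $e$-pair. If $\mu$ obeys the bounds for the labels in $L\cup V$, then $\operatorname{gap}_{U,V}(p(\nu))>0$ for all $\nu\in\mathcal R(\mu)$.*

*Proof.* Put $p=p(\mu)$ and $q=p(\nu)$. Then $T_r(p_i)\le q_i\le T_{-r}(p_i)$ for each $i$. For a label set $A$ we have $q(A)=\sum_{t=1}^{k'}\nu(|S\cap A|\ge t)$, and likewise for $p$ and $\mu$. Jensen's inequality gives
$$k'\,T_r(p(A)/k')\le q(A)\le k'\,T_{-r}(p(A)/k').$$

The set $U$ omits $e-1$ true labels, so its $l$-th largest lower bound is at least $\underline p_{a_{e+l-1}}$. In particular $\max_Uq\ge T_r(\underline p_{a_e})$. Let $A$ consist of the $u$ labels of $U$ with the largest lower bounds. Then $p(A)\ge\underline P_u$ and $\max_Uq\ge q(A)/u$. Hence $\max_Uq$ is at least the left side of (1).

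Similarly, the $l$-th smallest upper bound in $V$ is at most $\overline p_{b_{s-l+1}}$, so $\min_Vq\le T_{-r}(\overline p_{b_s})$. Let $B$ consist of the $v$ labels of $V$ with the smallest upper bounds. Using also $p(B)\le k'-p(L)$, we get $p(B)\le\overline P_v$. Since $\min_Vq\le q(B)/v$, the value $\min_Vq$ is at most the right side of (1). ∎

We now prove the theorem.

**Parts (a) and (b):** Let $\mathcal Q=\{\nu:(\mu,\nu)\in\mathcal K\text{ for some }\mu\in\mathcal M\}$, a nonempty compact convex set. By Lemma 2(ii), it consists exactly of the laws of $f(\mathbf X+\delta)$ with $\mu_f\in\mathcal M$ and $\|\delta\|_2\le R$. The function $w\cdot p(\nu)=\mathbb E_\nu w(S)$ is bilinear. Lemma 2(i) and the minimax theorem give
$$\max_{w\in W_{U,V}}\min_{\mu\in\mathcal M}\rho(w,\mu)=\max_{w\in W_{U,V}}\min_{\nu\in\mathcal Q}w\cdot p(\nu)=\min_{\nu\in\mathcal Q}\operatorname{gap}_{U,V}(p(\nu)).\tag{6}$$
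Minimizing over pairs and applying Lemma 1, we obtain
$$\Delta_e(\mathcal M)>0\iff I_R(f)\ge e\text{ for all }f\text{ with }\mu_f\in\mathcal M.\tag{7}$$
Hence $e^*(\mathcal M)$ is the minimum of the integers $I_R(f)$ over these $f$.

**Part (c):** Lemma 3 and (6) give the first inequality. The second holds because $\mu\in\mathcal M_{\rm box}$.

Now let $k'=1$, let the bounds equal $p=p(\mu)$, and suppose (1) fails for $e$. Call its left and right sides $\ell$ and $\ell'$, so that $\ell\le\ell'$. Take $U=\{a_e,\dots,a_d\}$, $V=\{b_1,\dots,b_s\}$ and any $w\in W_{U,V}$. For $0<t<1$, put $A_t=\{i:w_i>t\}$ and $B_t=\{j:w_j\le-t\}$.

Every $u$-subset of $U$ has mass at most $\underline P_u$, and every $v$-subset of $V$ has mass at least $\overline P_v$. Therefore $T_r(p(A_t))\le\ell|A_t|$ and $T_{-r}(p(B_t))\ge\ell'|B_t|$. Both $|A_t|$ and $|B_t|$ integrate to $1$ over $(0,1)$. So (5) gives $\rho(w,\mu)\le\ell-\ell'\le0$. Thus $\Delta_e(\mu)\le0$, which proves $e^*(\mu)\le e_{\rm MG}$. ∎

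## Appendix B: Proof of Theorem 2

We first check that Step 2 is well defined and concave. For $\theta<\pi/2$, the nondecreasing function $\psi_\theta$ vanishes up to $\sin^2\theta$. Beyond that point it equals $t\cos^2\theta+(1-t)\sin^2\theta-\sin(2\theta)\sqrt{t(1-t)}$, so it is convex. For larger $\theta$ it is zero. Hence the set function $E\mapsto T_r(\psi_\theta(\mu(E)))$ is supermodular, and it stays so when its value at $\Omega$ is raised to $1$. The quantity $\rho^\theta(w,\mu)$ is its Lovász extension evaluated at $(w(S))_{S\in\Omega}$, and is therefore continuous and concave in $w$ [20].

Let $\operatorname{Aff}(\mu,\mu')=\sum_S\sqrt{\mu(S)\mu'(S)}$ be the Hellinger affinity. It is concave in $\mu'$, is multiplicative over products, and cannot decrease when the same randomized map is applied to both laws. For Bernoulli laws with means $a$ and $b$ it equals $\cos(\phi(a)-\phi(b))$. By Jensen's inequality, their Kullback–Leibler divergence satisfies
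$$\operatorname{kl}(a\|b)\ge-2\ln\cos(\phi(a)-\phi(b))\ge(\phi(a)-\phi(b))^2.\tag{8}$$

**Fact 3** (relative deviations [19, Theorem 5.1]). *Suppose a class of events has at most $G$ distinct traces on any $2h$ points. Let $\hat\mu$ be the empirical law of $h$ independent draws from $\mu$. With probability at least $1-2\eta$, every event $E$ in the class satisfies*
$$|\hat\mu(E)-\mu(E)|\le2\sqrt{\max\{\hat\mu(E),\mu(E)\}\,\ln(4G/\eta)/h}.$$

Let $\mathcal H$ be the class of events $\{S:w(S)>t\}$, where $t\in\mathbb R$ and $w\in\mathbb R^c$ has at most $D$ nonzero entries. This covers every vector in every $W_{U,V}$.

**Lemma 4.** *With probability at least $1-\beta$, we have $|\phi(\hat\mu_a(E))-\phi(\mu_f(E))|\le\theta_1$ for $a=1,2$ and all $E\in\mathcal H$.*

*Proof.* Halfspaces in $\mathbb R^D$ have VC dimension $D+1$, so Sauer's lemma gives $G\le c^D(2h+1)^{D+1}\le(3ch)^{D+1}$. Apply Fact 3 to both halves with $\eta=\beta/4$. This gives
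$$\big|\sqrt{\hat\mu_a(E)}-\sqrt{\mu_f(E)}\big|\le2\sqrt{\Lambda/h}=\theta_1/2 .$$
Since $\Omega$ is finite, $\mathcal H$ is closed under complements. So the sines of the two angles differ by at most $\theta_1/2$, and so do their cosines. Finally, $|y-y'|\le|\sin y-\sin y'|+|\cos y-\cos y'|$ on $[0,\pi/2]$, because $\sin+\cos\ge1$ there. ∎

The next lemma shows that the pessimism built into $\rho^\theta$ is realized by an actual law close to $\mu$.

**Lemma 5.** *For every law $\mu$, every $w\in W_{U,V}$ and every $0<\theta\le1$, there is a law $\mu'$ on $\Omega$ with*
$$\rho(w,\mu')=\rho^\theta(w,\mu)\quad\text{and}\quad1-\operatorname{Aff}(\mu,\mu')\le\theta^2\ln(11/\theta^2).$$

*Proof.* Order $\Omega$ as $S_1,\dots,S_M$ with $w(S_l)$ nonincreasing, and let $t_l$ be the prefix masses under $\mu$. Let $\Theta$ have density $\chi(y)=\sin2y$ on $(0,\pi/2)$, so that $\Pr(\Theta\le y)=\sin^2y$ there. Put $F(y)=S_l$ for $y\in(\phi(t_{l-1}),\phi(t_l)]$, and $F(y)=S_M$ for $y>\pi/2$. Then $F(\Theta)$ has law $\mu$.

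Let $\mu'$ be the law of $F(\Theta+\theta)$. For $l<M$, it gives the $l$-th prefix mass $\psi_\theta(t_l)$. The event $\{w(S)>t\}$ is a proper prefix for $t\ge w_{\min}$, and is all of $\Omega$ otherwise. This proves the equality.

By data processing,
$$2\big(1-\operatorname{Aff}(\mu,\mu')\big)\le\int\Big(\sqrt{\chi(y)}-\sqrt{\chi(y-\theta)}\Big)^2\mathrm dy .$$
The intervals $(0,\theta)$ and $(\pi/2,\pi/2+\theta)$ each contribute $\sin^2\theta\le\theta^2$. On $(\theta,\pi/2)$, substitute $v=2y-\theta$. The two densities have difference $2\cos v\sin\theta$ and sum $2\sin v\cos\theta$. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$, this interval contributes at most
$$\frac{\sin^2\theta}{\cos\theta}\int_\theta^{\pi-\theta}\frac{\mathrm dv}{\sin v}=\frac{2\sin^2\theta}{\cos\theta}\ln\cot\frac\theta2\le4\theta^2\ln\frac2\theta .$$
Hence $1-\operatorname{Aff}(\mu,\mu')\le\theta^2(1+2\ln(2/\theta))\le\theta^2\ln(11/\theta^2)$. ∎

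We now prove the theorem, writing $\mu=\mu_f$.

**Part (a):** No error is possible unless $e_0=I_R(f)+1\le\min\{d,k\}$. In that case Lemmas 1 and 2 give an $e_0$-pair $(U_0,V_0)$ and a law $\nu\in\mathcal R(\mu)$ with $\operatorname{gap}_{U_0,V_0}(p(\nu))\le0$. This pair does not depend on the sample, and $\rho(w,\mu)\le0$ for all $w\in W_{U_0,V_0}$.

If $e_J\ge e_0$, this pair passes. Condition on the first half, which fixes its weight vector $\hat w$. Passing implies $\rho^{\theta_2}(\hat w,\hat\mu_2)>\rho(\hat w,\mu)$. So one of the finitely many nested events $E=\{\hat w(S)>t\}$ satisfies $\psi_{\theta_2}(\hat\mu_2(E))>\mu(E)$.

For $1\le j\le h$, let $E^j$ be the largest of these nested events with $\mu(E^j)<\psi_{\theta_2}(j/h)$, if there is one. Passing implies $\hat\mu_2(E^j)\ge j/h$ for some $j$. Since $\phi(j/h)-\phi(\mu(E^j))>\theta_2$, the Chernoff bound and (8) show that passing has probability at most $h\exp(-h\theta_2^2)=\beta$.

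With probability at least $1-D\beta$, the Clopper–Pearson bounds are correct for all labels in $L\cup V_0$. For any $e\ge e_0$, we can shrink $(U_0,V_0)$ to an $e$-pair, whose gap at $\nu$ is still nonpositive. By Lemma 3, (1) then fails for $e$. The total error probability is at most $(D+1)\beta=\alpha$.

If $c>d+k$, then $\beta\ge\alpha/c$. The bounds in Step 4 are therefore at least as tight as MultiGuard's, and tightening the bounds preserves (1).

**Part (b):** Put $\theta=4\theta_1$. The assumption gives $\theta^2=256\Lambda/h\le0.032/(m\ln h)<1$. Also $11/\theta^2\le h$, so $\theta^2\ln(11/\theta^2)\le0.032/m$. Let
$$\mathcal M=\{\mu':\operatorname{Aff}(\mu,\mu')\ge1-0.032/m\},$$
a compact convex set.

We claim that every $e'$-pair with $e'\le e$ has $\max_w\rho^\theta(w,\mu)>0$. Suppose that one does not. By Lemma 5, $\min_{\mu'\in\mathcal M}\rho(w,\mu')\le0$ for each weight vector $w$ of that pair. So $\Delta_{e'}(\mathcal M)\le0$. By (7), there is a single classifier $f'$ with $\mu_{f'}\in\mathcal M$ and $I_R(f')<e$.

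The competitor returns at least $e$ with probability at least $1/2$ on $f$, and with probability at most $1/4$ on $f'$. Therefore
$$0.968\le\operatorname{Aff}(\mu,\mu_{f'})^m\le\cos\big(\phi(1/2)-\phi(1/4)\big)=\cos(\pi/12)<0.966 .$$
This contradiction proves the claim.

If $\phi(\lambda(E))\ge\phi(\lambda'(E))-\tau$ for all $E\in\mathcal H$, then by definition $\rho^{\vartheta}(w,\lambda)\ge\rho^{\vartheta+\tau}(w,\lambda')$. Also $\rho^\vartheta$ is nonincreasing in $\vartheta$, and $\theta_2\le\theta_1$. On the event of Lemma 4, each pair in the claim therefore satisfies
$$\rho^{\theta_2}(\hat w,\hat\mu_2)\ge\rho^{3\theta_1}(\hat w,\hat\mu_1)=\max_w\rho^{3\theta_1}(w,\hat\mu_1)\ge\max_w\rho^{4\theta_1}(w,\mu)>0 .$$
All these pairs pass, so $e_J\ge e$.

**Part (c):** We first construct two distributions with matching moments. Let $\xi_l=\cos(l\pi/J)$ for $0\le l\le J$, and let $\xi_*=\cosh(1/J)$. Lagrange interpolation gives $P(\xi_*)=\sum_l\lambda_lP(\xi_l)$ for all polynomials $P$ of degree at most $J$, where $\lambda_l$ has sign $(-1)^l$. Taking $P=1$ gives $\sum_l\lambda_l=1$. Taking the Chebyshev polynomial of degree $J$ gives $\sum_l|\lambda_l|=\cosh1$.

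Put $Z=(1+\cosh1)/2<4/3$. Let $\Pi_0$ give mass $\lambda_l/Z$ to $\xi_l$ for even $l$. Let $\Pi_1$ give mass $|\lambda_l|/Z$ to $\xi_l$ for odd $l$, and mass $1/Z>3/4$ to $\xi_*$. These are probability distributions with equal moments up to degree $J$.

Let $L=[d]$. For $y\in[-1,\xi_*]^d$, take a classifier with law
$$\mu_y(\{i\})=\frac{1+y_i}{4d},\qquad\mu_y(\{d+i\})=\frac{3-y_i}{4d}\qquad(i\in[d]).$$
The only $1$-pair is $(L,[c]\setminus L)$. If $y\sim\Pi_0^{\otimes d}$, then all $y_i\le1$, so this pair has nonpositive gap and $I_R=0$.

Each sample falls in a uniformly random block $\{i,d+i\}$, independently of $y$. Given the sequence of blocks, the probability of a sample sequence is a product over $i$ of polynomials in $y_i$. The degree of the $i$-th polynomial is the number of visits to block $i$. So the two priors $\Pi_0^{\otimes d}$ and $\Pi_1^{\otimes d}$ give the same conditional distribution unless some block is visited more than $J$ times. With $n\le d$ samples, that has probability at most
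$$d\binom n{J+1}d^{-J-1}\le\frac d{(J+1)!}\le d\,2^{-J}\le\frac18 .$$
A valid certifier thus returns a positive value with probability at most $1/4+1/8=3/8$ when $y\sim\Pi_1^{\otimes d}$. By Hoeffding's inequality, $A=\{i:y_i=\xi_*\}$ then has at least $d/2$ elements with probability at least $1-\exp(-d/8)>0.98$. Hence some $y$ has $|A|\ge d/2$ and success probability below $1/2$. Fix this $y$.

It remains to build the competitor. Let $z(\{i\})=1$ and $z(\{d+i\})=-1$ for $i\in A$, and let $z=0$ otherwise. With $\eta=1/(8J^2)$, we have $\mathbb E_{\mu_y}z\ge(\xi_*-1)/4\ge\eta$.

The total variation distance between $\mathbf X$ and $\mathbf X+\delta$ is at most $r/2$. So, for any classifier, a perturbation changes the mean of $z$ by at most $r\le\eta/2$. A positive mean implies that some true label is more probable than some false label. By Lemma 1, every classifier with $I_R=0$ therefore has mean at most $\eta/2$ at $\mathbf x$.

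The competitor returns $1$ if the sample mean of $z$ exceeds $3\eta/4$, and $0$ otherwise. Take $m=\lceil32\eta^{-2}\ln(1/\alpha)\rceil$. By Hoeffding's inequality, the competitor is valid and succeeds on $\mu_y$ with probability at least $1-\alpha$. ∎

## Appendix C: Proof of Theorem 3

**Part (a):** Independent Set is NP-complete on cubic graphs [21]. In a cubic graph with $n_G$ vertices, we may assume that the target size satisfies $3\le k\le n_G/2$. The complement graph $G$ is regular of degree $\ell=n_G-4$ and has $M=n_G\ell/2$ edges. Thus $k-1\le\ell$ and $k\ell\le M$. We reduce from the question of whether $G$ has a $k$-clique.

The false labels are the vertices of $G$, and $L$ consists of two further labels. Let $\mu$ give mass $\tau$ to the set $L$ and mass $\lambda=(1-\tau)/M$ to each edge, with $\tau$ chosen below. The $1$-pairs are $(L,V)$, where $V$ is any set of $k$ vertices. If $V$ spans $y$ edges, then it meets $k\ell-y$ edges. For the vector $w$ that is uniform on $L$ and on $V$, Equation (5) gives
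$$\rho(w,\mu)=T_r(\tau)-\Psi(y),\qquad\Psi(y)=\frac{T_{-r}(\lambda(k\ell-y))+T_{-r}(\lambda y)}k .$$

Put $y_*=\binom k2\le k\ell/2$ and $\kappa_0=r\exp(-r^2)$. Differentiating twice,
$$T_{-r}''(t)=-r\sqrt{2\pi}\exp\big(\tfrac12(\Phi^{-1}(t)-r)^2-r^2\big)\le-\kappa_0 .$$
So $\Psi'(y)\ge\kappa_0\lambda^2(k\ell-2y)/k$ for $0<y<y_*$. Hence $\Psi$ is nondecreasing on $[0,y_*]$, and $\Psi(y_*)-\Psi(y_*-1)\ge\kappa_0\lambda^2/k$.

Fix a rational $\tau_0<1$ with $T_r(\tau_0)>2/3$. Put $\gamma_0=\kappa_0(1-\tau_0)^2/(4kM^2)$, which is at least $\kappa c^{-5}$ for a constant $\kappa>0$. Consider
$$F(\tau)=T_r(\tau)-\tfrac12\big(\Psi(y_*)+\Psi(y_*-1)\big).$$
This function is increasing and convex on $[0,1]$, with values in $[-1,1]$. It is therefore $2/(1-\tau_0)$-Lipschitz on $[0,\tau_0]$. Also $F(0)<0<F(\tau_0)$, since $\Psi\le2/3$. A grid search with inverse-polynomial precision finds a rational $\tau\le\tau_0$ with $|F(\tau)|\le\gamma_0$. For this $\tau$,
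$$T_r(\tau)-\Psi(y_*-1)\ge\gamma_0,\qquad T_r(\tau)-\Psi(y_*)\le-\gamma_0 .$$

If $G$ has no $k$-clique, every $V$ has $y\le y_*-1$, so $\Delta_1(\mu)\ge\gamma_0$.

If $V$ is a $k$-clique, average the slab laws over all orderings in which $w(S)$ is nonincreasing. By Lemma 2, the average $\nu$ lies in $\mathcal R(\mu)$ and has $w\cdot p(\nu)=\rho(w,\mu)\le-\gamma_0$. It is supported on $L$ and the edges. It gives equal mass to edges with the same number of endpoints in $V$. Each vertex of $V$ has $k-1$ edges inside $V$ and $\ell-k+1$ edges leaving $V$. So $p(\nu)$ is constant on $V$, and it is also constant on $L$. Its gap thus equals $w\cdot p(\nu)$, and (6) gives $\Delta_1(\mu)\le-\gamma_0$.

**Part (b):** Assume that $e$-pairs exist, since otherwise $\Delta_e=+\infty$. Let $\operatorname{gap}(q)=\min_{U,V}\operatorname{gap}_{U,V}(q)$. Sorting finds a minimizing pair: take the lowest true labels and the highest false labels. By (6), $\Delta_e(\mu)=\operatorname{gap}(p(\nu^*))$ for some $\nu^*\in\mathcal R(\mu)$. Lemma 2(ii) and data processing give $\mathrm{KL}(\nu^*\|\mu)\le r^2/2$.

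Put $\xi=\gamma/8$. For $z\in\mathbb Z^c$, define $\nu_z(S)\propto\mu(S)\exp(4\xi z(S))$. Start at $z=0$. While some $i$ has $|p_i(\nu^*)-p_i(\nu_z)|>\xi$, add the sign of $p_i(\nu^*)-p_i(\nu_z)$ to $z_i$. By Hoeffding's lemma, each step lowers $\mathrm{KL}(\nu^*\|\nu_z)$ by at least $4\xi^2-(4\xi)^2/8=2\xi^2$. So some $z$ with $\|z\|_1\le16r^2/\gamma^2$ satisfies $\|p(\nu_z)-p(\nu^*)\|_\infty\le\xi$.

Enumerate the at most $(2c+1)^{16r^2/\gamma^2}$ integer vectors within this norm bound. For each, compute a vector $q$ within $\gamma/16$ of $p(\nu_z)$ in every coordinate, and take the pair $(U,V)$ attaining $\operatorname{gap}(q)$. Every pair has value $\max_w\rho(w,\mu)\ge\Delta_e(\mu)$. For the vector $z$ found above, $\|q-p(\nu^*)\|_\infty\le3\gamma/16$, so its pair has value at most
$$\operatorname{gap}_{U,V}(p(\nu^*))\le\operatorname{gap}(q)+\tfrac38\gamma\le\Delta_e(\mu)+\tfrac34\gamma .$$

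By Lemma 2(i), $\rho(\cdot,\mu)$ is concave, and the label probabilities of a minimizing slab law form a supergradient of norm at most $\sqrt c$. This law is computed by sorting the support of $\mu$. Projected supergradient ascent therefore computes each value within $\gamma/4$ in polynomial time. The least computed value is within $\gamma$ of $\Delta_e(\mu)$.

For the certifier, choose $h=O(D\log(c/\alpha))$ so that $T_r$ varies by at most $\gamma/2$ on intervals of length $\theta_1$. This is possible because $T_r$ is uniformly continuous. On the event of Lemma 4, $|\hat\mu_1(E)-\mu_f(E)|\le\theta_1$ for all $E\in\mathcal H$. By (2), $\Delta_e(\hat\mu_1)$ is then within $\gamma$ of $\Delta_e(\mu_f)$ for all $e$. Return the largest $e$ whose computed margin for $\hat\mu_1$ exceeds $2\gamma$, or $0$ if there is none. On that event, any such $e$ has $\Delta_e(\mu_f)>0$, and every $e$ with $\Delta_e(\mu_f)>4\gamma$ qualifies. ∎

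## Appendix D: Proof of Theorem 4 and Derivation of the Table

**Proof of Theorem 4:** Choose $0<\eta<\Phi(R_0/\sigma)-1/2$. The labels consist of $L$, a set $B$ of $k$ false labels, and a pool of $K\ge4k$ further false labels. Let $C_t$ be a uniformly random $t$-subset of the pool. Define two laws:

- $\mu$ outputs $L\cup B$, $L\cup C_k$ and $C_{2k}$ with probabilities $\frac12-\eta$, $2\eta$ and $\frac12-\eta$.
- $\mu'$ outputs $L\cup C_k$ and $B\cup C_k$ with probabilities $\frac12+\eta$ and $\frac12-\eta$.

Under both laws, the label probabilities are $\frac12+\eta$ on $L$, $\frac12-\eta$ on $B$, and $k/K$ on the pool.

Let $f$ have law $\mu$. We check (4). For $j\in B$, the two probabilities in (4) are $2\eta$ and $0$, so the inequality holds at every radius. For $j$ in the pool, the first is at least $1/4$ and the second is at most $k/K$. The inequality then holds for all $R\le R_1$ once $K$ is large enough. So $e^*(\mu)=k$.

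Let $f'$ be a slab classifier for $\mu'$ that lists the sets containing $L$ first. At $\mathbf x+R_0\mathbf u$, each true label has probability $T_{R_0/\sigma}(\frac12+\eta)<\frac12$. Each label of $B$ has the complementary probability. By Lemma 1 applied to the pair $(L,B)$, we get $I_R(f')=0$ for all $R\ge R_0$. ∎

**Example 1:** By convexity of $T_r$ and concavity of $T_{-r}$, condition (1) for $e=2$ reduces to $T_r(0.4)>T_{-r}(0.2)$. This means $r<\frac12(\Phi^{-1}(0.4)-\Phi^{-1}(0.2))\approx0.294$.

For every law in $\mathcal M_{\rm box}$, the perturbed label probabilities satisfy $q_1=1$, $q_2+q_3+q_4=1$ and $q_4\le T_{-r}(0.2)$. Both predicted labels are true whenever $q_4<1/3$. This holds for $r<\Phi^{-1}(1/3)-\Phi^{-1}(0.2)\approx0.411$. Conversely, averaging the two slab laws of $\mu$ that list $\{1,4\}$ last gives $q_2=q_3$ and $q_4=T_{-r}(0.2)$. So this threshold is exact for both $\mathcal M_{\rm box}$ and $\mu$.

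**Example 2:** The only $1$-pair is $(L,\{3,4,5\})$. Uniform weights give $w(S)=1/6$ almost surely, so $\rho(w,\mu)=1/6$ at every radius.

The terms $u=2$ and $v=3$ show that (1) holds when $T_r(\frac12)>\frac23T_{-r}(\frac12)$, that is, when $r<\Phi^{-1}(0.6)\approx0.253$. Conversely, consider the law that gives mass $1/2$ to $L$ and mass $1/6$ to each set of two false labels. It has the same label probabilities as $\mu$. Averaging its slab laws that list $L$ first gives probability $T_r(\frac12)$ to each true label and $\frac23T_{-r}(\frac12)$ to each false label. Hence $e_{\rm MG}=e^*(\mathcal M_{\rm box})=0$ for $r\ge\Phi^{-1}(0.6)$.
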